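# The Hardest Covariate Distribution and the Exact Distribution-Free Risk for Shallow Neural Networks with Channel Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang [13] bounds the regression risk of a two-layer network with channel attention under every continuous covariate distribution on the unit sphere of $\mathbb R^d$, for targets in a ball of the RKHS of the attention kernel. Both the bound and the target class depend on the distribution. We ask which distribution is hardest, and how much risk it forces. We determine the distribution-free minimax risk up to absolute constants in every dimension $d\ge5$. We find its exact asymptotic value when $d$ and the sample size $n$ both grow, outside the windows $n\asymp d^4,d^8,d^{16},d^{24},\dots$ The uniform distribution is then far from hardest. An equal mixture of tight clusters is asymptotically hardest, and when $n\gg d^4$ is polynomial in $d$, every asymptotically hardest distribution has this form up to sign. The exact constant also ranks the architectures. With the best stopping time, the worst-case risk of the attention network is $1.419\ldots$ times the minimax risk, and that of the network without attention is $1.005\ldots$ times it. Channel attention with a suitably weighted skip connection attains the minimax risk exactly, without unlabeled data.

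## 1. Introduction

Wide networks trained by gradient descent (GD) behave like kernel methods [4], for which early stopping gives optimal regression rates [5, 11]. Yang [13] adds a channel attention matrix, modeled on XCA [1], to a two-layer ReLU network. This cubes the kernel integral operator, and yields the risk bound $\mathcal O(\varepsilon_n^2)$ on the interpolation space $[\mathcal H_K]^3$, where $\varepsilon_n$ is the critical rate of the cubed kernel. Yang and Li [14] treat higher powers under weaker size conditions.

These guarantees hold for every continuous covariate distribution $P$, but they do not say how large the risk can be as $P$ varies. Orders of magnitude are also too coarse to show whether attention helps, since GD without attention attains the same rates under polynomial eigenvalue decay [5]. We address both points by computing the worst case over $P$ with its constant.

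**Summary of Contributions.** Theorem 1 gives the distribution-free minimax risk. Theorem 2 gives the exact worst-case risks of the vanilla network, the attention network of [13], and an attention network with a skip connection. Only the last is asymptotically minimax. Theorem 3 shows that the hardest distributions must break into clusters of equal mass.

**Novelty and Differences from Earlier Work.** Exact minimax constants over ellipsoids go back to Pinsker [10]. The closest result known to us is [6], which treats inner-product kernels in large dimension under the uniform distribution. For general designs, [8] characterizes the minimax risk up to constant factors. In these works the design is given. Here it is chosen adversarially, and it changes the target class as well as the loss. We therefore need to know which spectra a distribution on the sphere can produce, and what the extremal spectrum implies about its geometry.

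Section 2 sets up the problem and Section 3 states the results. Appendix A describes training, Appendix B states the key lemmas, Appendix C lists the tools we cite, and Appendix D contains the proofs.

**Notations.** We write $\mathcal X=\mathbb S^{d-1}$ with $d\ge5$. The norms $\|\cdot\|_P$ and $\|\cdot\|_{\mathbf S}$ are the population and empirical $L^2$ norms, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. The relation $a\sim b$ means $a/b\to1$, and $a\ll b$ means $a/b\to0$. The parameters $\mu_0,\sigma_0>0$ and $\eta\in(0,1)$ are fixed. No implied constant depends on $d$ or $P$ unless $d$ is declared fixed.

## 2. Problem Setup

### 2.1. Two-Layer Neural Network

We observe $y_i=f^*(\mathbf x_i)+\xi_i$ for $i\le n$. The features $\mathbf S=\{\mathbf x_i\}$ are i.i.d. from $P$, and the $\xi_i$ are independent $\mathcal N(0,\sigma_0^2)$ variables. With $\sigma$ the ReLU, put

$$\phi_{\mathbf W}(\mathbf x)=\frac{\sigma(\mathbf W\mathbf x)}{\sqrt m},\qquad \mathbf A=\frac1N\sum_{i=1}^N\phi_{\mathbf W(0)}(\mathbf q_i)\phi_{\mathbf W(0)}(\mathbf q_i)^\top,\qquad f(\mathbf x)=\boldsymbol a^\top\mathbf M\,\phi_{\mathbf W}(\mathbf x).$$

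The entries of $\mathbf W(0)\in\mathbb R^{m\times d}$ are independent standard Gaussians. The attention sample $\mathbf Q=\{\mathbf q_i\}$ consists of $N\ge n$ i.i.d. points from $P$, independent of the noise. It may be independent of $\mathbf S$, contain it, or equal it. We compare three networks:

- the **vanilla network**, $\mathbf M=\mathbf I$;
- the **attention network** of [13], $\mathbf M=\mathbf A$;
- the **residual attention network**, $\mathbf M=\mathbf A+c_0\lambda_*\mathbf I$, where $c_0=\frac{6\ln4-3}{3-2\ln4}\approx23.4$ and $\lambda_*$ is defined in (1).

Both layers are trained by GD with step size $\eta$ from $\boldsymbol a(0)=\mathbf 0$. Let $f_t$ be the network after $t$ steps and $h_t$ its limit as $m\to\infty$. We state our results for

$$\mathcal E_t(P,f^*)=\mathbb E\|h_t-f^*\|_P^2.$$

Proposition 4 transfers them to networks of polynomial width.

### 2.2. Kernel and Target Function for Nonparametric Regression

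The kernel of the vanilla network is

$$K(\mathbf x,\mathbf x')=\frac{z(\pi-\arccos z)+\sqrt{1-z^2}}{2\pi}=\sum_{j\ge0}b_jz^j,\qquad z=\mathbf x^\top\mathbf x'.$$

Here $b_0=\frac1{2\pi}$, $b_1=\frac14$ and $b_{j+2}=\frac{(j-1)^2}{(j+1)(j+2)}b_j$. The nonzero coefficients have degrees in $\mathcal L=\{0,1,2,4,6,\dots\}$.

On the RKHS $\mathcal H_K$, let $K_{\mathbf x}=K(\cdot,\mathbf x)$ and $C_P=\mathbb E_P[K_{\mathbf x}\otimes K_{\mathbf x}]$. This operator has trace $1/2$. Its nonzero eigenvalues $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ are those of the integral operator of $K$ on $L^2(P)$. The target class of [13] is

$$\mathcal F_P=\mathcal H_{K^{(\rm attn)}}(\mu_0)=[\mathcal H_K]^3(\mu_0)=\{C_Pg:\|g\|_{\mathcal H_K}\le\mu_0\}.$$

**The Distribution-Free Minimax Risk.** Define

$$\mathfrak R(P)=\inf_{\hat f}\sup_{f^*\in\mathcal F_P}\mathbb E\|\hat f-f^*\|_P^2,\qquad \mathfrak R=\inf_{\hat f}\sup_P\sup_{f^*\in\mathcal F_P}\mathbb E\|\hat f-f^*\|_P^2 .$$

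The estimator may use $P$ in the first quantity but not in the second, so $\sup_P\mathfrak R(P)\le\mathfrak R$. Suprema run over all Borel distributions. All our lower bounds are witnessed by distributions with a density.

**The Critical Scale.** Let $\nu_j=\lambda_j(\mathrm{Unif}(\mathcal X))$ and $\tau(k)=\sum_{j>k}\nu_j$, extended to real $k\ge0$ by linear interpolation. There is a unique $J>0$ such that

$$\lambda_*:=\frac{\tau(J)}J\quad\text{and}\quad\Delta_n:=\frac{\sigma_0^2J}{n}\quad\text{satisfy}\quad\mu_0^2\lambda_*^3=3\Delta_n. \tag{1}$$

A sequence of pairs $(n,d)$ is **regular** if $n,d\to\infty$ and $|\log(n/d^{4\ell})|\to\infty$ for every $\ell\in\mathcal L$. This includes $n\asymp d^\gamma$ with $\gamma/4\notin\mathcal L$. It also includes every sequence with $d\to\infty$ and $\log n/\log d\to\infty$.

## 3. Main Results

**Theorem 1 (Minimax risk).** *There are absolute constants $c,C>0$ for which the following statements hold.*

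*(i) For all $d\ge5$ and $n\ge n_0(\mu_0,\sigma_0)$,*
$$c\Delta_n\le\sup_P\mathfrak R(P)\le\mathfrak R\le C\Delta_n.$$

*(ii) Along every regular sequence,*
$$\sup_P\mathfrak R(P)\sim\mathfrak R\sim\frac34\Delta_n=\frac{3^{3/4}}4\,\mu_0^{1/2}\left(\frac{\sigma_0^2\,\tau(J)}n\right)^{3/4}.$$
*Moreover, $\mathfrak R(P)=o(\mathfrak R)$ whenever the densities of $P$ with respect to $\mathrm{Unif}(\mathcal X)$ stay bounded.*

*(iii) For fixed $d$ and $n\to\infty$, all limit points of $\mathfrak R/\Delta_n$ and $\sup_P\mathfrak R(P)/\Delta_n$ lie in $\left[\frac34-\frac Cd,\ \frac34+\frac{C\log d}d\right]$.*

**The value of $\tau(J)$.** If $d^{4\ell}\ll n\ll d^{4\ell'}$ for consecutive $\ell<\ell'$ in $\mathcal L$, then $\tau(J)\to\sum_{j>\ell}b_j$. The first three limits are $\frac12-\frac1{2\pi}$, $\frac14-\frac1{2\pi}$ and $\frac14-\frac3{4\pi}$. Lemma 5 gives the asymptotic value for superpolynomial $n$.

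In fixed dimension, $\nu_j\asymp j^{-(d+2)/(d-1)}$ and $\Delta_n\asymp n^{-(3d+6)/(4d+5)}$. The decay exponent $d/(d-1)$ quoted in [13] is that of the first-layer tangent kernel, which differs from $K$.

To compare the networks, define for $q\in\{1,3\}$

$$B_q=\max_{x>0}x^3e^{-2x^q},\qquad V_q=\max_{x>0}\frac{(1-e^{-x^q})^2}x,\qquad\Gamma_q=\frac{16}{3\sqrt3}B_q^{1/4}V_q^{3/4}.$$

Numerically, $\Gamma_1=1.005\ldots$ and $\Gamma_3=1.419\ldots$

**Theorem 2 (Risks of the three networks).** *The following statements hold along every regular sequence.*

*(i) The residual attention network, stopped at $t=\lceil\ln4/(\eta(1+c_0)^2\lambda_*^3)\rceil$, satisfies*
$$\sup_{P}\sup_{f^*\in\mathcal F_P}\mathcal E_t(P,f^*)\sim\mathfrak R.$$

*(ii) With $q=1$ for the vanilla network and $q=3$ for the attention network,*
$$\inf_t\sup_{P}\sup_{f^*\in\mathcal F_P}\mathcal E_t(P,f^*)\sim\Gamma_q\,\mathfrak R .$$

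*(iii) There are pairs $(P,f^*)$ with $f^*\in\mathcal F_P$ on which the attention network has risk at least $\big((8/7)^{7/4}-o(1)\big)\mathfrak R$, for every stopping time that is a function of $(P,f^*,\mathbf S,\mathbf Q)$. Here $(8/7)^{7/4}=1.263\ldots$*

**Attention improves the worst-case risk once it has a skip connection.** On its own target class, the attention network has a larger worst-case risk than the vanilla network. Part (iii) shows that no choice of stopping time from the design repairs this, including the rule of [13]. The residual network beats both, although its margin over the vanilla network is only about half a percent. Attention alone may still win on particular distributions.

The ranking also holds in the fixed-dimension setting of [13] for all large $d$. Indeed, every sequence with $d\to\infty$ and $n$ growing fast enough is regular. By a diagonal argument, Theorem 2 holds to any prescribed accuracy as $n\to\infty$ in every sufficiently large fixed dimension.

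**Theorem 3 (The hardest distributions are clustered).** *Let $d\to\infty$ and $d^{4\ell}\ll n\ll d^{4\ell'}$, where $1\le\ell<\ell'$ are consecutive in $\mathcal L$. Suppose that $\mathfrak R(P)\sim\mathfrak R$. Then there are $r\to0$ and $(1+o(1))J$ disjoint sets*
$$\{\mathbf x\in\mathcal X:\min(\|\mathbf x-\mathbf z_i\|,\|\mathbf x+\mathbf z_i\|)\le r\},$$
*each of $P$-mass at least $(1-o(1))/J$.*

In this regime $J\asymp n^{1/4}$. The problem is rotation invariant, yet every asymptotically hardest distribution puts nearly all its mass on that many small clusters.

**Table 1:** Results for targets in interpolation spaces.

| Result | Covariates | Dimension | Conclusion |
|---|---|---|---|
| [13, 14] | Any continuous $P$ | Fixed | $\mathcal O(\varepsilon_n^2)$, depending on $P$ |
| [5], applied to $[\mathcal H_K]^3$ | Any $P$ | Any | $\mathcal O(n^{-3/4})$ without a decay assumption |
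| [6, 7] | Uniform | $n\asymp d^\gamma$ | Pinsker constant; rates of spectral algorithms |
| Theorem 1(i) | Worst $P$ | Any $d\ge5$ | Minimax risk within absolute constants |
| Theorems 1(ii) and 2 | Worst $P$ | Regular sequences | Exact minimax and network constants |

## 4. Conclusion

The hardest covariate distribution for the attention kernel is a mixture of tight clusters. The resulting minimax constant separates three architectures that share the same worst-case rate, and residual channel attention attains it. Our results leave a constant-factor gap in the windows $n\asymp d^{4\ell}$, and a factor $1+\mathcal O(\log d/d)$ in fixed dimension. The optimal tuning uses $\mu_0/\sigma_0$, and we do not address adaptation to this ratio.

## Appendix A. Training by Gradient Descent

GD is run on $\frac1{2n}\sum_i(f(\mathbf x_i)-y_i)^2$, with $\mathbf M$ held fixed. Set $\omega(x)=1$, $x$ or $x+c_0\lambda_*$ for the vanilla, attention or residual network, and put $p(x)=x\,\omega(x)^2$. Lemma 5(b) implies $\lambda_*\to0$, so we assume $c_0\lambda_*\le1/4$.

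Let $C_{\mathbf S}$ and $C_{\mathbf Q}$ be the covariance operators of the two empirical distributions, and let $M=\omega(C_{\mathbf Q})$. Then $\|M\|\le1$. Define

$$h_t=M\theta_t,\qquad\theta_0=0,\qquad\theta_{t+1}=\theta_t-\frac\eta n\sum_i\big(h_t(\mathbf x_i)-y_i\big)MK_{\mathbf x_i}. \tag{2}$$

This is kernel GD with the kernel $\langle K_{\mathbf x},M^2K_{\mathbf x'}\rangle$. For the attention network, that kernel is $\widehat K^{(\rm attn)}$ of [13].

**Proposition 4.** *For fixed data and $t$, $\|f_t-h_t\|_\infty\to0$ in probability as $m\to\infty$. If $m\ge n^6d^4$, then with probability $1-\mathcal O(1/n)$,*
$$\max_{t\le n}\|f_t-h_t\|_\infty=\mathcal O(n^{-1/2}).$$
*For such $m$ and $t\le n$, the lower bounds of Theorem 2 hold for $f_t$, and its upper bounds hold for $f_t$ clipped to $[-\mu_0,\mu_0]$.*

The stopping times used in our upper bounds are all $o(n)$.

## Appendix B. Roadmap of Proofs

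The constant $3/4$ has a simple explanation. An equal mixture of $L$ generic clusters has about $L$ eigenvalues near $\tau(L)/L$. Its target class is essentially an $L$-dimensional ball of squared radius $\rho^2=\mu_0^2(\tau(L)/L)^3$, whose minimax risk is about $(\rho^{-2}+n/(\sigma_0^2L))^{-1}$. When $\tau$ varies slowly, this is largest at $L=J$, where it equals $\frac34\Delta_n$.

Four lemmas make this precise. The first limits the spectrum of every distribution.

**Lemma 5 (Spectral tails).**

*(a) For every $P$ and integer $k\ge0$, $\sum_{j>k}\lambda_j(P)\le\tau(k)$. In particular, $\sum_j\min\{1,\lambda_j(P)/\lambda_*\}\le2J+1$.*

*(b) Let $\ell=\ell(k)$ be the least even integer $\ell\ge2$ with $\binom{\ell+d-1}{\ell}\ge k$. Then*
$$\tau(k)\asymp\frac1{3\sqrt2\,\pi^{3/2}}\left(\frac d{\ell(\ell+d)}\right)^{3/2},$$
*and the two sides are asymptotically equal as $\min(\ell,d)\to\infty$. Also $\tau(2k)\gtrsim\tau(k)$ and $J\gtrsim n^{1/13}$.*

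*(c) Along a regular sequence, there are integers $k=o(J)$ with $\nu_k>\nu_{k+1}$, $\tau(k)\sim\tau(J)$ and $\nu_{k+1}=o(\lambda_*)$.*

The second computes the risk of GD uniformly in $P$. Write

$$x_j=\lambda_j(P)/\lambda_*,\qquad u=\eta t\,p(\lambda_*),\qquad\Psi_t(x)=(1-\eta p(\lambda_*x))^t .$$

For $f^*=C_Pg$, let $g_j$ be the coordinates of $g/\mu_0$ along the eigenvectors of $C_P$, so that $\sum_jg_j^2\le1$. Given $(\mathbf S,\mathbf Q)$, let $\mathrm{Bias}_t$ and $\mathrm{Var}_t$ be the squared bias and the variance of $h_t$ in $L^2(P)$.

**Lemma 6 (Risk of GD).** *The variance $\mathrm{Var}_t$ is nondecreasing in $t$. Fix $\bar u\ge1$. On an event of probability $1-o(1)$, for all $t$ with $u\le\bar u$,*
$$\frac{\mathrm{Bias}_t}{\Delta_n}=(3+o(1))\sum_jg_j^2x_j^3\Psi_t(x_j)^2+o(1),\qquad\frac{\mathrm{Var}_t}{\Delta_n}=\frac1J\sum_j(1-\Psi_t(x_j))^2+o(1).$$
*For these $t$, the complementary event contributes $o(\Delta_n)$ to $\mathcal E_t$. All estimates are uniform in $d,P,g,t$ as $n\to\infty$.*

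The last two lemmas construct hard distributions and bound their risk from below.

**Lemma 7 (Clustered designs).**

*(a) Suppose $k=0$ or $\nu_k>\nu_{k+1}$. For every $L$, there are $L$ points whose $K$-Gram matrix is $\mathbf G_0+\tau(k)(\mathbf I+\mathbf E)$. Both summands are positive semidefinite, $\operatorname{rank}\mathbf G_0\le k$, the diagonal of $\mathbf E$ is zero, and*
$$\|\mathbf E\|_{\rm HS}^2\le\frac{L^2\sum_{j>k}\nu_j^2}{\tau(k)^2}\le\frac{L^2\nu_{k+1}}{\tau(k)} .$$

*(b) Fix distinct $x,x_0>0$. Along a regular sequence, there are distributions with at least $(1-o(1))J/x$ eigenvalues above $(1-o(1))x\lambda_*$, and with one eigenvalue equal to $(x_0+o(1))\lambda_*$.*

**Lemma 8 (Lower bound).** *Suppose $k\to\infty$ and $\lambda_j(P)\ge z_j\lambda_*$ for $j\le k$, where $z_j\in[0,1]$. Then*
$$\frac{\mathfrak R(P)}{\Delta_n}\ge\sum_{j\le k}\frac{3z_j^3}{k+3Jz_j^3}-o(1).$$

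Lemma 8 is Pinsker's Gaussian-prior argument [10], in a random-design form related to [8]. Lemma 7(a) is a second-moment version of the observation in [3] that the high-degree part of a kernel matrix is nearly scalar. Comparing regularization methods by exact worst-case constants has a counterpart in deterministic inverse problems [12].

## Appendix C. Mathematical Tools

We use the min–max principle throughout. In particular, a perturbation of rank $r$ changes the number of eigenvalues above any threshold by at most $r$.

**(T1) Lipschitz functions of operators.** Let $A,B$ be compact and self-adjoint, and let $F$ be $\kappa$-Lipschitz on an interval containing their spectra. Then
$$\|F(A)-F(B)\|_{\rm HS}\le\kappa\|A-B\|_{\rm HS}.$$
This follows by taking matrix entries between the two eigenbases. If $F$ is even, applying it to self-adjoint dilations gives
$$\|F(|X|)-F(|Y|)\|_{\rm HS}\le\sqrt2\,\kappa\|X-Y\|_{\rm HS},\qquad |X|=(X^*X)^{1/2}.$$

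**(T2) Concentration [9].** The average of $n$ independent, centered, Hilbert-valued variables of norm at most one has norm above $r$ with probability at most $2e^{-nr^2/2}$.

**(T3) The uniform spectrum [2, Appendix D].** Under $\mathrm{Unif}(\mathcal X)$, the harmonics of degree $\ell$ have multiplicity $N_\ell=\frac{(2\ell+d-2)(\ell+d-3)!}{\ell!\,(d-2)!}$ and eigenvalue $\beta_\ell$, where

$$\beta_0=\frac d4\big(\mathbb E|\mathbf e_1^\top\mathbf x|\big)^2,\qquad\beta_1=\frac1{4d},\qquad\beta_{\ell+2}=\left(\frac{\ell-1}{\ell+d+1}\right)^2\beta_\ell .$$

We have $\beta_0\in[\frac1{2\pi},\frac14]$, with $\beta_0\to\frac1{2\pi}$ as $d\to\infty$. The $\beta_\ell$ decrease strictly along $\mathcal L$ and vanish elsewhere. For fixed $d$, these formulas give $\nu_j\sim c_d\,j^{-1-3/(d-1)}$ for some $c_d>0$.

**(T4) Initialization [13, Theorem 11].** If $m\gtrsim n$ and $m/\log m\ge d$, then with probability at least $1-1/n$,
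$$\zeta:=\sup_{\mathbf x,\mathbf x'}\big|\phi_{\mathbf W(0)}(\mathbf x)^\top\phi_{\mathbf W(0)}(\mathbf x')-K(\mathbf x,\mathbf x')\big|\lesssim(d\log m)^{3/2}m^{-1/2}.$$

## Appendix D. Detailed Proofs

The hard distributions below are first built with finitely many atoms. Spreading each atom over a small enough cap changes $C_P$ by $o(\lambda_*)$ in operator norm. This gives distributions with densities and the same stated properties.

### D.1. Proofs of the Main Results

**A common upper bound.** The function $\pi(x)=p(\lambda_*x)/p(\lambda_*)$ equals $x$, $x^3$ or $x(x+c_0)^2/(1+c_0)^2$. Suppose $u\to u_0\in(0,\infty)$, and put

$$\Psi=e^{-u_0\pi},\qquad G(x)=\frac{(1-\Psi(x))^2}x,\qquad B=\sup_xx^3\Psi(x)^2,\qquad V=\sup_xG(x).$$

We have $0\le\Psi_t\le e^{-u\pi}$, and $\Psi_t\to\Psi$ locally uniformly. Also $1-\Psi_t(x)\le ux$ for $x\le1$. Hence $(1-\Psi_t(x))^2/x\to G(x)$ uniformly.

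In Lemma 6, bound each of the first $k$ variance terms by one and each later term by $(V+o(1))x_j$. Lemma 5(a) then gives

$$\sup_{P,f^*}\frac{\mathcal E_t}{\Delta_n}\le3B+\frac kJ+(V+o(1))\frac{\tau(k)}{\tau(J)}+o(1). \tag{3}$$

**The residual filter.** Take the residual network with $u_0=\ln4$, and let $v=u_0\pi$. The constant $c_0$ was chosen so that $v(1)=\ln4$ and $v'(1)=3/2$.

The function $3\ln x-2v(x)$ is concave and stationary at $1$. Therefore $B=1/16$.

The sign of $-G'(x)$ is that of $e^{v}-1-2xv'$. After division by $v$, this is the sign of

$$\frac{e^{v(x)}-1}{v(x)}-2-\frac{4x}{x+c_0}.$$

This function is convex, because $(e^v-1)/v$ is convex and increasing in $v$, and $v$ is convex in $x$. It tends to $-1$ at $0$ and vanishes at $1$. It is thus negative on $(0,1)$ and positive on $(1,\infty)$. So $G$ has its unique maximum at $1$, and

$$B=\frac1{16},\qquad V=\frac9{16},\qquad3B+V=\frac34. \tag{4}$$

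With $\mathbf Q=\mathbf S$ this estimator does not use $P$, so (3) and (4) bound $\mathfrak R$ from above.

**Proof of Theorem 1.** (i) The upper bound is (3) with $k=\lceil J\rceil$.

For the lower bound, let $k$ be the number of $\nu_j$ exceeding $\lambda_*$. Lemma 5 gives $k\le2J+1$, and hence $\tau(k)\gtrsim\tau(J)$. Apply Lemma 7(a) with $L=\lceil J\rceil$. Since $\nu_{k+1}\le\lambda_*$, we get $\|\mathbf E\|_{\rm HS}^2\lesssim L$.

The eigenvalues of $\mathbf I+\mathbf E$ are nonnegative, with mean one and bounded mean square. By the Paley–Zygmund inequality, a fixed fraction of them exceed $1/2$. The uniform distribution on these $L$ points therefore has $\lambda_j(P)\ge c\lambda_*$ for $j\le cJ$, with $c$ absolute. Lemma 8 gives the claim.

(ii) For the upper bound, use (3) and (4) with $k$ from Lemma 5(c). For the lower bound, use Lemma 7(b) with $x=1$, followed by Lemma 8.

If $P$ has density at most $D$, then $\lambda_j(P)\le D\nu_j$. Run the vanilla network with $u\to u_0$, and take $k$ from Lemma 5(c). Its variance term in Lemma 6 is at most

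$$\frac kJ+u^2D^2\,\frac{\nu_{k+1}\tau(k)}{J\lambda_*^2}=o(1).$$

Its bias term is at most $3B_1/u_0^3+o(1)$. Since $u_0$ is arbitrary, $\mathfrak R(P)=o(\Delta_n)$.

(iii) Put $\vartheta=3/(d-1)$. By (T3),
$$\tau(k)\sim\frac{c_d}{\vartheta}k^{-\vartheta},\qquad\sum_{j>k}\nu_j^2\sim\frac{\vartheta^2}{1+2\vartheta}\,\frac{\tau(k)^2}k .$$
Taking $k=\lceil\vartheta J\rceil$ in (3) gives the upper limit $\frac3{16}+\vartheta+\frac9{16}\vartheta^{-\vartheta}=\frac34+\mathcal O(\log d/d)$.

In fixed dimension the multiplicity of $\nu_j$ is $o(j)$, so there is $k\sim J$ with $\nu_k>\nu_{k+1}$. Lemma 7(a) with $L=\lceil J\rceil$ gives $\|\mathbf E\|_{\rm HS}^2\le(\vartheta^2+o(1))L$. The uniform distribution on these points then has $\lambda_j(P)\ge z_j\lambda_*$ for $j\le L$, where $z_j\in[0,1]$ and the average of $1-z_j$ is at most $\vartheta+o(1)$. Since $z\mapsto3z^3/(1+3z^3)$ is Lipschitz, Lemma 8 gives the lower limit $\frac34-\mathcal O(\vartheta)$. ∎

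**Proof of Theorem 2.** (i) The upper bound follows from (3), (4) and Lemma 5(c). No estimator has worst-case risk below $\sup_P\mathfrak R(P)$, even with an additional unlabeled sample. Theorem 1(ii) finishes the proof.

(ii) Write $u_0=z^q$. Then $B=B_q/z^3$ and $V=V_qz$, and
$$\min_{z>0}\big(3B_qz^{-3}+V_qz\big)=\tfrac34\Gamma_q .$$
Together with (3) and Lemma 5(c), this proves the upper bound.

For the lower bound, take $P$ from Lemma 7(b). Let $g/\mu_0$ be the unit eigenvector with eigenvalue $(x_0+o(1))\lambda_*$. On the event of Lemma 6, uniformly for $u\le\bar u$,

$$\frac{\mathrm{Bias}_t}{\Delta_n}\ge3x_0^3e^{-2ux_0^q}-o(1),\qquad\frac{\mathrm{Var}_t}{\Delta_n}\ge\frac{(1-e^{-ux^q})^2}x-o(1). \tag{5}$$

Given any sequence of times, pass to a subsequence on which $u\to u_0\in[0,\infty]$.

- If $0<u_0<\infty$, taking the supremum of (5) over $x\ne x_0$ gives $3B+V\ge\frac34\Gamma_q$.
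- If $u_0=0$, the bias bound is $3x_0^3-o(1)$, with $x_0$ arbitrary.
- If $u_0=\infty$, monotonicity of the variance gives the bound $V_q\bar u^{1/q}-o(1)$, with $\bar u$ arbitrary.

In each case the lower limit of the worst-case risk, divided by $\Delta_n$, is at least $\frac34\Gamma_q$.

(iii) In (5), take $q=3$, $x^4=8/7$ and $x_0^3=x^3/2$. With $z=e^{-ux^3}$, the two main terms add up to

$$\frac32x^3z+\frac{(1-z)^2}x\ \ge\ \frac32x^3-\frac9{16}x^7=\frac34\left(\frac87\right)^{7/4}.$$

The right side equals $48/(49x)$. Choose $\bar u$ with $(1-e^{-\bar ux^3})^2\ge48/49$. For $u>\bar u$, monotonicity shows that the variance alone satisfies the same bound, up to $o(1)$. The bound thus holds for all $t$ simultaneously, on an event of probability $1-o(1)$ determined by $(\mathbf S,\mathbf Q)$. ∎

**Proof of Theorem 3.** *Step 1: the spectrum is flat.* Take $k$ from Lemma 5(c). The worst-case risk of the residual network on $\mathcal F_P$ is at least $\mathfrak R(P)$. Lemma 6, (4) and Lemma 5(a) give

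$$\frac1J\sum_{j>k}x_jG(x_j)\ge\frac9{16}-o(1),\qquad\frac1J\sum_{j>k}x_j\le1+o(1).$$

The function $G$ vanishes at $0$ and $\infty$, and it attains its maximum $9/16$ only at $1$. Hence $(1+o(1))J$ of the $x_j$ equal $1+o(1)$.

Let $\tau_\ell=\sum_{j>\ell}b_j=\lim\tau(J)$ and $H(z)=\tau_\ell^{-1}\sum_{j>\ell}b_jz^j$. The function $H$ is even, and $H(1)=1$. The kernel $K-\tau_\ell H$ has rank $\mathcal O(d^\ell)=o(J)$. So the integral operator of $H$ on $L^2(P)$ has $J'\sim J$ eigenvalues equal to $(1+o(1))/J$. Its trace is one, so its other eigenvalues sum to $o(1)$.

Let $\Phi(\mathbf x)$ be the unit feature vector of $H$. Let $\Phi'(\mathbf x)$ be its projection onto the corresponding $J'$ eigenvectors of $\mathbb E_P[\Phi\otimes\Phi]$, and set
$$w(\mathbf x,\mathbf x')=J\langle\Phi'(\mathbf x),\Phi'(\mathbf x')\rangle^2 .$$
Then

$$\mathbb E\|\Phi-\Phi'\|^2=o(1),\qquad w\le J,\qquad\sup_{\mathbf x}\mathbb E_{\mathbf x'}w(\mathbf x,\mathbf x')\le1+o(1). \tag{6}$$

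*Step 2: the weight $w$ concentrates near $\mathbf x'=\pm\mathbf x$.* For even $j\ge2$ we have $b_j\le12b_{j+2}$. Thus $12H(z)-z^2H(z)$ has nonnegative coefficients and is a positive semidefinite kernel. The eigenvalues of the kernel $z^2H(z)$ beyond the first $J'$ therefore sum to $o(1)$.

Equivalently, its feature vector $\Phi(\mathbf x)\otimes\mathbf x\otimes\mathbf x$ lies within $o(1)$, in mean square, of a subspace of dimension $J'$. By (6), so does $\Phi'(\mathbf x)\otimes\mathbf x\otimes\mathbf x$. The top $J'$ eigenvalues of the second-moment operator of this last vector sum to $1-o(1)$. By Cauchy–Schwarz, its squared Hilbert–Schmidt norm is at least $(1-o(1))/J$. For independent $\mathbf x,\mathbf x'\sim P$, this says

$$\mathbb E\big[w\,(\mathbf x^\top\mathbf x')^4\big]\ge1-o(1).$$

With (6), we obtain $\mathbb Ew\to1$ and $\mathbb E[w\,(1-(\mathbf x^\top\mathbf x')^4)]\to0$.

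The projective distance $\varrho(\mathbf x,\mathbf x')=\min_\pm\|\mathbf x\pm\mathbf x'\|$ satisfies $\varrho^2\le2(1-(\mathbf x^\top\mathbf x')^4)$. Hence $\mathbb E[w\,\mathbb 1_{\{\varrho\le r\}}]\to1$ for some $r\to0$.

*Step 3: extracting the clusters.* The function $\mathbf x\mapsto\mathbb E_{\mathbf x'}[w\,\mathbb 1_{\{\varrho\le r\}}]$ is at most $1+o(1)$ everywhere and has mean $1-o(1)$. It is therefore at least $1-o(1)$ on a set $\Omega$ of mass $1-o(1)$. Since $w\le J$, every $\varrho$-ball of radius $r$ centered in $\Omega$ has mass at least $(1-o(1))/J$.

Choose a maximal set $\mathbf z_1,\dots,\mathbf z_L\in\Omega$ with pairwise distances above $2r$. The corresponding balls are disjoint, so $L\le(1+o(1))J$.

Every $\mathbf x\in\Omega$ is within $2r$ of some $\mathbf z_i$, and then $\|\Phi(\mathbf x)-\Phi(\mathbf z_i)\|^2=2-2H(\mathbf x^\top\mathbf z_i)=o(1)$. So the eigenvalues of $H$ beyond the first $L$ sum to $o(1)$. Step 1 now forces $L\ge(1-o(1))J$. ∎

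### D.2. Proofs of the Key Lemmas

**Proof of Lemma 5.** (a) By Ky Fan's principle, $\sum_{j\le k}\lambda_j(P)$ is a supremum of linear functions of $P$. It is also rotation invariant. Averaging $P$ over rotations gives $\mathrm{Unif}(\mathcal X)$, so the uniform distribution minimizes this sum. The trace does not depend on $P$, which proves the first claim. Taking $k=\lceil J\rceil$ gives the second.

(b) Put $a_\ell=\beta_\ell N_\ell$. For even $\ell$, comparing successive ratios in (T3) gives

$$a_\ell=\beta_0\,\frac{2\ell+d-2}{d-2}\,\frac{\gamma_1(\ell)}{4\sqrt\pi}\,\frac{\gamma_2(\ell+d)}{\gamma_2(d)},$$

where, in terms of Euler's Gamma function,

$$\gamma_1(y)=\frac{\Gamma(\frac{y-1}2)^2}{\Gamma(\frac{y+1}2)\Gamma(\frac{y+2}2)},\qquad\gamma_2(y)=\frac{\Gamma(\frac{y-1}2)\Gamma(\frac{y-2}2)}{\Gamma(\frac{y+1}2)^2}.$$

Both functions are asymptotic to $(y/2)^{-5/2}$. So for even $\ell\ge2$,

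$$a_\ell\asymp\frac{d^{3/2}}{\sqrt2\,\pi^{3/2}}\,\frac{2\ell+d}{(\ell(\ell+d))^{5/2}},$$

with asymptotic equality as $\min(\ell,d)\to\infty$.

Let $k_\ell$ count the nonzero eigenvalues of degree at most $\ell$. For even $\ell\ge2$, it equals $d+D(\ell)$, where
$$D(\ell)=\binom{\ell+d-1}\ell=\prod_{i=1}^{d-1}\Big(1+\frac\ell i\Big).$$
Comparing the sum of the $a_j$ over even $j>\ell$ with an integral gives the stated formula for $\tau(k_\ell)$. For general $k$, we have $k\le k_{\ell(k)}$, and also $k\ge k_{\ell(k)-4}$ when $\ell(k)\ge6$. The formula for $\tau(k)$ follows.

The product formula gives, for $\alpha>0$,

$$D((1+\alpha)\ell)\ge(1+\alpha/2)^{\min(\ell,d-1)}D(\ell). \tag{7}$$

With $\alpha=1$ this yields $\ell(2k)\le2\ell(k)$, and hence $\tau(2k)\gtrsim\tau(k)$. Finally, $\ell(k)\le k+2$, so $\tau(k)\gtrsim(k+2)^{-3}$. By (1), $J^4\asymp n\,\tau(J)^3$, which gives $J\gtrsim n^{1/13}$.

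(c) We first show that $\tau(\epsilon J)\sim\tau(J)$ for every fixed $\epsilon\in(0,1)$. By passing to subsequences, it suffices to treat two cases.

If $\ell(J)\to\infty$, then $\ell(\epsilon J)\to\infty$ by the doubling bound. Inequality (7) gives $\ell(\epsilon J)\sim\ell(J)$, and (b) applies.

If $\ell(J)$ is bounded, then $\tau(J)\asymp1$ and $J\asymp n^{1/4}$. For fixed $\ell$ we have $k_\ell\asymp d^\ell$. By regularity, along a further subsequence, $k_\ell\ll J\ll k_{\ell'}$ for consecutive $\ell,\ell'\in\mathcal L$. Then $J\beta_{\ell'}\to0$, so both $\tau(\epsilon J)$ and $\tau(J)$ equal $\tau(k_\ell)-o(1)$. By (T3), $a_j\to b_j$ for fixed $j$, so their common limit is $\sum_{j>\ell}b_j$.

Now fix $\epsilon<1/2$ and put $i=\lfloor2\epsilon J\rfloor+1$. Then
$$\epsilon J\nu_i\le\tau(\epsilon J)-\tau(2\epsilon J)=o(\tau(J)).$$
Let $\epsilon\to0$ slowly enough that still $\nu_i=o(\lambda_*)$ and $\tau(2\epsilon J)\sim\tau(J)$. Let $k$ count the eigenvalues strictly above $\nu_i$. Then $k\le2\epsilon J$ and $\nu_{k+1}=\nu_i$, and
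$$\tau(J)\le\tau(k)\le\tau(2\epsilon J)+2\epsilon J\nu_i\sim\tau(J).\qquad\blacksquare$$

**Proof of Lemma 6.** Put
$$s=\eta t,\qquad\psi(y)=(1-\eta y)^t,\qquad\varphi(y)=\frac{1-\psi(y)}y .$$
On $[0,1]$, both $\varphi(y)$ and $|\psi'(y)|$ are at most $\min(s,1/y)$. Let $X=C_{\mathbf S}^{1/2}M$ and $\Lambda=X^*X$. Solving (2) gives

$$\theta_t=\varphi(\Lambda)M\,\frac1n\sum_iy_iK_{\mathbf x_i},\qquad\|h_t\|_{\mathbf S}\le\|y\|_{\mathbf S},\qquad\|\theta_t\|\le\sqrt s\,\|y\|_{\mathbf S}. \tag{8}$$

The noise part of $\theta_t$ has covariance $\frac{\sigma_0^2}n\Lambda\varphi(\Lambda)^2$. This operator increases with $t$, so $\mathrm{Var}_t$ is nondecreasing.

From now on assume $u\le\bar u$, so that $s\le\bar u/p(\lambda_*)\le\bar u\lambda_*^{-3}$.

*The good event.* Let $\delta=\lambda_*^{3/2}J^{-1/4}$. By (T2) and (1),
$$\|C_{\mathbf S}-C_P\|_{\rm HS}+\|C_{\mathbf Q}-C_P\|_{\rm HS}\le\delta$$
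except with probability $4e^{-c\sqrt J}$. By (8), the conditional risk is always $\mathcal O(n)$. Since $J\gtrsim n^{1/13}$, the exceptional event contributes $o(\Delta_n)$. We work on the good event.

*Comparing norms.* For $x\ge0$ we have $\lambda_*\omega(x)^2\le p(x)+p(\lambda_*)$. So every $h=M\theta$ satisfies

$$\lambda_*\|h\|_{\mathcal H_K}^2\le\langle h,C_{\mathbf Q}h\rangle+p(\lambda_*)\|\theta\|^2\le\|h\|_{\mathbf S}^2+\delta\|h\|_{\mathcal H_K}^2+p(\lambda_*)\|\theta\|^2 .$$

For large $n$ we have $\delta\le\lambda_*/2$, and therefore

$$\big|\|h\|_P^2-\|h\|_{\mathbf S}^2\big|\le\delta\|h\|^2_{\mathcal H_K}\le\frac{2\delta}{\lambda_*}\Big(\|h\|_{\mathbf S}^2+p(\lambda_*)\|\theta\|^2\Big). \tag{9}$$

We will also use $X_0=C_{\mathbf S}^{1/2}\omega(C_{\mathbf S})$. It satisfies $X_0^*X_0=p(C_{\mathbf S})$ and $\|X-X_0\|_{\rm HS}\le\delta$.

*Variance.* Lemma 5(a) applies to empirical distributions as well. Hence $C_{\mathbf Q}$ has at most $2J+1$ eigenvalues above $\lambda_*$. It follows that $XX^*$ is dominated by $\omega(\lambda_*)^2C_{\mathbf S}$ plus an operator of that rank. Since $s\,\omega(\lambda_*)^2\le\bar u/\lambda_*$,

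$$\operatorname{tr}(I-\psi(\Lambda))\le2J+1+\operatorname{tr}\min\{1,\bar uC_{\mathbf S}/\lambda_*\}=\mathcal O(J).$$

The noise part $h=M\theta$ of the output thus satisfies

$$\mathbb E_\xi\|h\|_{\mathbf S}^2=\frac{\sigma_0^2}n\|I-\psi(\Lambda)\|_{\rm HS}^2=\mathcal O(\Delta_n),\qquad p(\lambda_*)\,\mathbb E_\xi\|\theta\|^2\le\frac{\sigma_0^2\bar u}n\operatorname{tr}(I-\psi(\Lambda))=\mathcal O(\Delta_n).$$

By (9), $\mathrm{Var}_t=\mathbb E_\xi\|h\|_{\mathbf S}^2+o(\Delta_n)$.

The map $z\mapsto\psi(z^2)$ is $2\sqrt s$-Lipschitz. Since $xp'(x)\le3p(x)$, the derivative of $\psi\circ p$ is at most $3\min\{sp(x),1\}/x\le3\bar u/\lambda_*$ in absolute value. Apply (T1) first to $X,X_0$ and then to $C_{\mathbf S},C_P$. This gives

$$\|\psi(\Lambda)-\psi(p(C_P))\|_{\rm HS}\lesssim\sqrt s\,\delta+\delta/\lambda_*=o(1),$$

which proves the variance formula.

*Bias.* Let $\chi(x)=x/\omega(x)$, with $\chi\equiv1$ for the attention network. Put $\theta^*=\chi(C_{\mathbf S})g$, so that $\|\theta^*\|\le\mu_0$. The remainder

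$$f^*-M\theta^*=(C_P-C_{\mathbf S})g+\big(\omega(C_{\mathbf S})-\omega(C_{\mathbf Q})\big)\theta^*$$

has RKHS norm, and hence supremum norm, at most $2\mu_0\delta$. By (8) and (9), the GD output on this remainder also has $L^2(P)$ norm $\mathcal O(\delta)$. By linearity,

$$\mathrm{Bias}_t^{1/2}=\|e\|_P+\mathcal O(\delta),\qquad e=M\psi(\Lambda)\theta^* .$$

The maps $z\mapsto|z|\psi(z^2)$ and $x\mapsto x^{3/2}\psi(p(x))$ have Lipschitz constants bounded independently of $t$, because $y|\psi'(y)|\le1$. Applying (T1) to each in turn gives

$$\|e\|_{\mathbf S}=\|\Lambda^{1/2}\psi(\Lambda)\theta^*\|=\|C_{\mathbf S}^{3/2}\psi(p(C_{\mathbf S}))g\|+\mathcal O(\delta)=\|C_P^{3/2}\psi(p(C_P))g\|+\mathcal O(\delta).$$

Next we check that $p(\lambda_*)\|\psi(\Lambda)\theta^*\|^2\lesssim\|e\|_{\mathbf S}^2+\lambda_*^3$. For the two networks with attention, this holds because $p(\lambda_*)\lesssim\lambda_*^3$. For the vanilla network, $\Lambda=C_{\mathbf S}$ and $\theta^*=C_{\mathbf S}g$, and it follows from $\lambda_*x^2\le x^3+\lambda_*^3$.

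Now (9) gives $\|e\|_P^2=(1+o(1))\|e\|_{\mathbf S}^2+o(\lambda_*^3)$. Since $\delta^2=o(\lambda_*^3)$ and $\mu_0^2\lambda_*^3=3\Delta_n$, the bias formula follows. ∎

**Proof of Lemma 7.** (a) Split the Mercer expansion of $K$ under $\mathrm{Unif}(\mathcal X)$ after $k$ terms. The first part gives $\mathbf G_0$. The second consists of whole eigenspaces, so it is rotation invariant and equals $\tau(k)$ on the diagonal. Its mean square at two independent uniform points is $\sum_{j>k}\nu_j^2$. The bound on $\mathbf E$ therefore holds in expectation for $L$ independent uniform points, and so it holds for some choice of points.

(b) Take $k$ from Lemma 5(c) and any $L=\mathcal O(J)$. Then $\|\mathbf E\|_{\rm HS}^2=o(J)$, so all but $o(J)$ eigenvalues of $\mathbf E$ are $o(1)$. Up to a perturbation of rank $o(J)$, the Gram matrix $\mathbf G$ thus lies between $(1-o(1))\tau(J)\mathbf I$ and $(1+o(1))\tau(J)\mathbf I$.

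Give the points masses $w_i$, and let $\mathbf D=\operatorname{diag}(w_i)$. The nonzero eigenvalues of the resulting distribution are those of $\mathbf D^{1/2}\mathbf G\mathbf D^{1/2}$. For fixed $y>0$, the number of them above $y\lambda_*$ lies between

$$\#\{i:Jw_i>(1+o(1))y\}-o(J)\quad\text{and}\quad\#\{i:Jw_i>(1-o(1))y\}+o(J), \tag{10}$$

uniformly in the masses.

Fix $\epsilon\in(0,1)$ and let $z\in[0,2x_0]$. Give $\lfloor(1-\epsilon)J/x\rfloor$ points mass $x/J$ each, and $\lfloor\epsilon J/(2x_0)\rfloor$ points mass $z/J$ each. Put the remaining mass on one further point. By (10), for every $z$ there are at least $(1-\epsilon-o(1))J/x$ eigenvalues above $(1-\epsilon)x\lambda_*$.

Since $x\ne x_0$, (10) also shows that the number of eigenvalues above $x_0\lambda_*$ is larger at $z=2x_0$ than at $z=0$. By continuity, some eigenvalue equals $x_0\lambda_*$ for some $z$. Finally, let $\epsilon\to0$ slowly. ∎

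**Proof of Lemma 8.** Let $e_j$ be the orthonormal eigenfunctions in $L^2(P)$. The ellipsoid

$$\Theta=\Big\{\sum_{j\le k}\alpha_jz_j^{3/2}e_j:\|\alpha\|^2\le3\Delta_n\Big\}$$

is contained in $\mathcal F_P$. Projection onto $\Theta$ does not increase the loss for targets in $\Theta$, so we may assume that the estimator takes values there.

Fix $\epsilon\in(0,1)$ and draw the $\alpha_j$ independently from $\mathcal N(0,3(1-\epsilon)\Delta_n/k)$. Put $Z=\|\alpha\|^2/(3\Delta_n)$. The target lies in $\Theta$ when $Z\le1$, and otherwise the loss is at most $12\Delta_nZ$. Since $\mathbb E[Z\,\mathbb 1_{\{Z>1\}}]\to0$, the Bayes risk is at most $\mathfrak R(P)+o(\Delta_n)$.

Discard the coordinates with $z_j=0$. Let $v_j=3(1-\epsilon)\Delta_nz_j^3/k$ and $\mathbf e=(e_j)_j$. The Bayes risk equals

$$\mathbb E\operatorname{tr}\Big(\operatorname{diag}(v_j^{-1})+\sigma_0^{-2}\sum_i\mathbf e(\mathbf x_i)\mathbf e(\mathbf x_i)^\top\Big)^{-1}.$$

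The trace of the inverse is convex. By Jensen's inequality, the Bayes risk is at least

$$\sum_j\Big(\frac1{v_j}+\frac n{\sigma_0^2}\Big)^{-1}\ge(1-\epsilon)\Delta_n\sum_j\frac{3z_j^3}{k+3Jz_j^3}.$$

The last sum is at most $3$, so we may let $\epsilon\to0$. ∎

### D.3. Proof of Proposition 4

Write $\phi_t=\phi_{\mathbf W(t)}$ and $Y=\|y\|_{\mathbf S}$. Suppose that $\zeta\le1/16$ and $t^3Y^2\le m/4$. Then $\|\mathbf M\|\le1$ and $\sup_{\mathbf x}\|\phi_0(\mathbf x)\|\le3/4$.

As long as the features have norm at most one, each update of $\boldsymbol a$ applies a contraction and adds a vector of norm at most $Y$. So $\|\boldsymbol a(i)\|\le iY$, and the training residual at step $i$ has empirical norm at most $(i+1)Y$. The update of $\mathbf W$ then has Frobenius norm at most $i(i+1)Y^2/\sqrt m$. By induction, for all $i\le t$,

$$\sup_{\mathbf x}\|\phi_i(\mathbf x)-\phi_0(\mathbf x)\|\le\kappa:=t^3Y^2/m\le1/4 .$$

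Let $\bar{\boldsymbol a}$ and $\bar f_t$ be the result of training with $\mathbf W$ frozen. Each step increases $\|\boldsymbol a-\bar{\boldsymbol a}\|$ by at most $(2t+1)Y\kappa$. Hence $\|f_t-\bar f_t\|_\infty\le4t^2Y\kappa$.

The frozen network runs kernel GD with the kernel $\phi_0(\mathbf x)^\top\mathbf M^2\phi_0(\mathbf x')$. This kernel is a bounded combination of averages of products of at most three inner products of features. It is therefore within $\mathcal O(\zeta)$ of the kernel in (2), uniformly. Both residual recursions are contractions, so their residuals differ by $\mathcal O(t\zeta Y)$ and their outputs by $\mathcal O(t^2\zeta Y)$. Altogether,

$$\|f_t-h_t\|_\infty\lesssim t^5Y^3/m+t^2\zeta Y .$$

The uniform law of large numbers gives $\zeta\to0$ as $m\to\infty$, which proves the first claim. We have $Y=\mathcal O(1)$ except with probability $e^{-cn}$, so the second claim follows from (T4).

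For the last claim, note that $n^{-1}=o(\Delta_n)$ and $\|f^*\|_\infty\le\mu_0$. Clipping does not increase the error, and the exceptional event adds $\mathcal O(1/n)$ to the risk of the clipped network. This transfers the upper bounds.

The exceptional event in (T4) is independent of the data, so it accounts for at most a fraction $1/n$ of the risk of $h_t$. By (8) and Cauchy–Schwarz, the event that $Y$ is large contributes $o(\Delta_n)$ to that risk. This transfers the lower bounds. ∎
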